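\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fr}{\mathfrak r}
\newcommand{\sz}[1]{\langle #1\rangle}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On rational spectral units with infinite order,\\
and the threshold for phase retrieval of integer vectors}
\author{Claude}
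\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer vector of length $n$ may or may not be determined, up to sign, translation and reflection, by the magnitudes of its Fourier coefficients. For all large $n$ we find the size of the entries at which a random vector passes from the first case to the second. When 3 or 4 divides $n$, a vector with $B$-bit entries is almost always determined from $B=C\log\log n$ up to $B=n^{1/\log 2+o(1)}$, and almost never beyond. When $n$ is prime, the transition is Gaussian and its position is given by the relative class number of the cyclotomic field. The proof rests on a count, uniform in $n$, of spectral units with infinite order and small denominator.
\end{abstract}

\section{Introduction}

Let $n\ge3$. We identify a vector $a=(a_0,\dots,a_{n-1})$, that is, a map on the cyclic group $\Z_n$, with the polynomial $a(x)=\sum a_jx^j$ modulo $x^n-1$. Convolution becomes multiplication, and the Fourier coefficients of $a$ are its values at the $n^{th}$ roots of unity. Put $a^*(x)=a(x^{-1})$. Two real vectors are \emph{homometric} when $aa^*=bb^*$: they have the same interval content, and the same diffraction pattern.

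\begin{Def}
A \emph{partner} of $a\in\Z^n$ is a vector $b\in\Z^n$ homometric to $a$. The partners $\pm x^ja$ and $\pm x^ja^*$ are \emph{trivial}. We call $a$ \emph{retrievable} if it has no other partner.
\end{Def}

Over the reals the phases can be changed freely, so that retrievability is an effect of integrality alone.

\begin{example}\label{twelve}
The multisets of $\Z_{12}$
$$a=(4,3,0,1,3,0,1,1,2,1,0,1),\qquad b=(2,4,2,0,1,1,3,0,0,2,2,0)$$
are nontrivial partners. Indeed $b-a$ vanishes at all $12^{th}$ roots of unity except $\pm i$, while $a(i)=8+i$ and $b(i)=-4+7i$ have the same modulus.
\end{example}

By a theorem of Rosenblatt \cite{Rosenblatt}, every partner of $a$ is $ua$ for some rational \emph{spectral unit} $u$, meaning that $u\in\Q^n$ and $uu^*=1$. Write $\zeta_d=e^{2i\pi/d}$. Such a unit amounts to a choice, for each divisor $d$ of $n$, of an eigenvalue $\xi=u(\zeta_d)\in\Q(\zeta_d)$ of modulus one. Amiot \cite{Amiot} determined the rational spectral units with finite order. He pointed to those with small denominators as the next thing to understand, since they are the ones that actually connect integer vectors.

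Behind this lies the main question of discrete phase retrieval: is a typical vector retrievable? Elser \cite{Elser} translated the binary problem of prime length into the language of cyclotomic integers, and observed numerically that nontrivial partners become rare as $n$ grows. Bendory and Edidin \cite{BE} list signals over a finite alphabet among the cases that a theory of crystallographic phase retrieval has still to cover. Exact classifications exist for very small sets, see \cite{EJ}.

We answer the question for vectors with entries in $\{0,\dots,H-1\}$, as soon as $H$ exceeds a fixed power of $\log n$. Smaller alphabets, and in particular subsets of $\Z_n$, are not covered. The answer is not always yes, and it depends strongly on the arithmetic of $n$.

We prove three theorems. The first one counts eigenvalues with infinite order. The \emph{denominator} of $\xi\in\Q(\zeta_d)$ is the ideal
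$$\fa(\xi)=\{\gamma\in\Z[\zeta_d] : \gamma\xi\in\Z[\zeta_d]\}.$$
The inverse of its norm $N\fa(\xi)$ is the proportion of cyclotomic integers which remain integral after multiplication by $\xi$.

\begin{Thm}\label{count}
Let $\eta>0$, let $d$ be large in terms of $\eta$, and let $1\le X\le d^{\varphi(d)/2}$. The number of $\xi\in\Q(\zeta_d)$ with modulus one, infinite order and $N\fa(\xi)\le X$ is at most $X^{1/2+\eta}$.
\end{Thm}

For a fixed field and $X\to\infty$ this number grows linearly in $X$, see Akhtari, Vaaler and Widmer \cite{AVW}. What matters here is an exponent below one, uniformly in the field.

From now on $a$ is drawn uniformly from $\{0,\dots,H-1\}^n$. Let $q$ be the smallest divisor of $n$ greater than 2, so that $q$ is 4 or an odd prime, and put
$$\Theta(n)=\frac{\varphi(q)}2\,\log_2\frac n{\sqrt q}.$$
Logarithms without an index are natural. Our main result is the following.

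\begin{Thm}\label{threshold}
There is an absolute constant $C_0$ with the following property. Fix $0<\varepsilon<1$, and let $n\to\infty$, with $H$ depending on $n$.
\begin{itemize}
\item If $H\ge(\log n)^{C_0}$ and $\log\log H\le(1-\varepsilon)\Theta(n)$, the probability that $a$ is retrievable tends to $1$.
\item If $\log\log H\ge(1+\varepsilon)\Theta(n)$, this probability tends to $0$.
\end{itemize}
\end{Thm}

For prime powers we can describe the transition itself. Let $h_d^-$ be the relative class number of $\Q(\zeta_d)$, and for $d\mid n$, $d\ge3$, put
$$\Theta_d=\log_2\bigl(h_d^-\,(n/d)^{\varphi(d)/2}\bigr).$$
We shall see that $\Theta_q\sim\Theta(n)$.

\begin{Thm}\label{fine}
\begin{enumerate}
\item Let $n\to\infty$ through prime powers, and assume that $(\log\log H-\Theta_q)/\sqrt{\Theta_q}$ tends to $z\in\R$. Then
$$\PP(a\text{ is retrievable})\longrightarrow\frac1{\sqrt{2\pi}}\int_z^\infty e^{-s^2/2}\,ds .$$
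\item Let $n=p$ be a large prime, and let $H$ be as in the first case of Thm.~\ref{threshold}. With probability at least $1-e^{-cp}$, where $c=c(\varepsilon)>0$, every partner of $a$ is obtained from $a$ or $a^*$ by a spectral unit with finite order.
\end{enumerate}
\end{Thm}

The position of the threshold has a simple explanation. The number $a(\zeta_d)$ has about $\log\log H$ prime ideal factors. Replacing some of them by their conjugates gives about $2^{\log\log H}$ candidates for a partner. A candidate succeeds when it is trivial in a class group of order about $2^{\Theta_d}$, and $d=q$ gives essentially the smallest group.

This comparison is the one made by Erd\H os \cite{Erdos} for the divisors of an integer in residue classes, where Erd\H os and Hall \cite{EH} found a Gaussian transition. From that subject we also borrow the Kubilius model and the weight $2^{-\omega}$, $\omega$ being a number of prime factors. The new difficulty is that the degree of the field is unbounded. Ideals of small norm cannot be equidistributed in so large a class group, and for small $H$ the number $a(\zeta_d)$ is not equidistributed modulo its possible divisors. Thm.~\ref{count} deals with the first point, and the identity (\ref{identity}) below with the second.

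\section{Examples}

\begin{example}
The unit of Example~\ref{twelve} has eigenvalue $\xi=(2+3i)/(2-3i)$ at $i$, and eigenvalue 1 at the roots of unity of order other than 4. It has infinite order. It acts on every $a\in\Z^{12}$ such that $a(i)=(2-3i)(r+si)$ with $r,s\in\Z$, that is, on one vector out of 13:
$$ua=a+(r+sx)(x-x^{-1})(1+x^4+x^8).$$
Two things are needed here: the denominator of $\xi$ divides $a(i)$, and $\xi\equiv1\pmod 6$. Congruences of this kind account for the factor $(n/d)^{\varphi(d)/2}$ in $\Theta_d$.
\end{example}

\begin{example}
Take $H=2^B$. If 3 or 4 divides $n$, then $\Theta(n)\sim\log_2n$, and the threshold is
$$B=n^{1/\log2+o(1)}=n^{1.442\ldots+o(1)}.$$
This includes the powers of two, for which $\Theta_q=\log_2(n/4)$. If $q=5$ the exponent doubles.
\end{example}

\begin{example}
For a prime $n=p$ we have $\Theta_p=\log_2h_p^-\sim\frac p4\log_2p$. Retrieval then survives up to a number of bits which is more than exponential in $p$. Below the threshold, outside an exponentially rare event, the only possible partner up to trivial changes is
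$$a-\tfrac{2a(1)}p\,(1,1,\dots,1).$$
It is integral when $p$ divides $a(1)$. Up to sign this is complementation, as in Babbitt's hexachord theorem, and it comes from one of the involutions listed in \cite{Amiot}.
\end{example}

\begin{example}
Fix any $n\ge3$, for instance $n=12$, and let $H\to\infty$. Then almost every multiset with multiplicities less than $H$ has a nontrivial partner which is again such a multiset. This is shown in Remark~\ref{fixedn}.
\end{example}

\section{Proofs}

\subsection{Notation and tools}

Throughout, $n$ is large. The letters $c,C$ denote positive constants and $\lambda$ stands for $(\log n)^C$; their values may change from line to line. They are absolute, except that $c$ may depend on $\varepsilon$.

Unless stated otherwise, $d\ge3$ is a divisor of $n$, and
$$m=n/d,\quad \zeta=\zeta_d,\quad K=\Q(\zeta),\quad \OO=\Z[\zeta],\quad g=\varphi(d)/2,\quad L=g\log n .$$
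All estimates are uniform in $d$. We often use that $d\le L^C\le\lambda^g$, and that $g\ge n^{1/3}$ whenever $m\le\sqrt n$.

The letter $\sigma$ runs over the $2g$ embeddings of $K$. For a fractional ideal we put $\sz\fc=(N\fc)^{1/2g}$. Thus for $\gamma\in K$, $\sz\gamma$ is the geometric mean of the $|\sigma\gamma|$; their quadratic mean is written $\|\gamma\|$. The discriminant $D$ of $K$ satisfies
\begin{equation}\label{disc}
|D|^{1/2g}=d\prod_{\ell\mid d}\ell^{-1/(\ell-1)}\in[d/\lambda,\,d],
\end{equation}
where $\ell$ always denotes a rational prime.

Let $K^+$ be the maximal real subfield and $\OO^+$ its ring of integers. An ideal of $K$ is \emph{ambiguous} if it equals its complex conjugate. At most one prime ideal ramifies in $K/K^+$, and it is principal. An ambiguous ideal comes from $K^+$, up to one possible factor equal to that prime.

We quote five results.
\begin{enumerate}
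\item[(F1)] (Regev and Stephens-Davidowitz \cite{RS}.) Call a lattice of rank $r$ and determinant $\delta^r$ \emph{semistable} if each sublattice of rank $s$ has determinant at least $\delta^s$. The covering radius of such a lattice is at most $C\sqrt r\log(2r)\,\delta$.
\item[(F2)] (Amoroso and Dvornicich \cite{AD}.) A nonzero element of a cyclotomic field which is not a root of unity has multiplicative Weil height at least $5^{1/12}$.
\item[(F3)] (Norton \cite{Norton}, Pomerance \cite{Pomerance}.) For $X\ge3$ and either sign, the sum of $1/\ell$ over $\ell\le X$, $\ell\equiv\pm1\pmod d$, is $(\log\log X+O(\log d))/\varphi(d)$.
\item[(F4)] (Thorner and Zaman \cite[Thm.~1.1]{TZ}, with class field theory.) Let $G$ be a quotient of the ray class group of $K$ modulo $\fm$. If $X\ge C(|D|\,N\fm\,(2g)^{2g})^C$, each class of $G$ contains at most $CX/(|G|\log X)$ prime ideals of norm at most $X$.
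\item[(F5)] (\cite[Thms.~4.14 and 4.20]{Washington}.) The class group of $K^+$ injects into that of $K$, with index $h_d^-$. As $d\to\infty$, $\log h_d^-\sim\frac14\varphi(d)\log d$.
\end{enumerate}

Let $\tau_j(\fc)$ be the number of ordered factorizations of $\fc$ into $j$ integral ideals.

\begin{Lemma}\label{primes}
\begin{enumerate}
\item[(a)] For $Y\ge2$, $\tau_j(\fc)\le(N\fc)^{\log j/\log Y}(1+\log_2N\fc)^{jY^2}$.
\item[(b)] In $K$ and in $K^+$, $\sum_{N\fp\le X}1/N\fp=\log\log X+O(\log d)$ for $X\ge3$. In $K$ this remains true if we keep only the primes above the $\ell\equiv1\pmod d$.
\item[(c)] For $X=\exp(L^8)$ we have $\prod_{N\fp\le X}(1-1/N\fp)^{-1}\le L^C$ in both fields. The sum of $\sz\fr^{-g}$ over the ambiguous integral ideals with $N\fr\le X$ is at most $L^C$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $d=\ell^id'$ with $\ell\nmid d'$. In either field there are at most $\varphi(d')$ primes above $\ell$. Their norm is $\equiv\pm1\pmod{d'}$, hence at least $\varphi(d')$. So at most $Y^2$ primes have norm at most $Y$. We get (a) by using $\tau_j(\fp^e)\le(e+1)^j$ for these primes and $\tau_j(\fp^e)\le j^e$ for the others.

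For the same reason each $\ell\mid d$ contributes at most 1 to the sum in (b). Among the other primes, those of degree greater than one contribute at most $2g\sum1/N$, where $N$ runs over the proper prime powers $\equiv\pm1\pmod d$. This is $O(\log d)$ for $N\le d^2$ and $O(1)$ for $N>d^2$. The rest is given by (F3). Finally (c) follows from (b), because $\sz\fr^g$ is the norm of $\fr$ in $K^+$ when $\fr$ comes from $K^+$.
\end{proof}

\begin{Lemma}\label{lattice}
Let $\fc$ be a fractional ideal, and let $w_\sigma=w_{\bar\sigma}>0$ be weights with geometric mean $w$. Use the Euclidean norm $|y|_w^2=\sum_\sigma|\sigma y/w_\sigma|^2$.
\begin{enumerate}
\item[(a)] The covering radius of $\fc$ is at most $\lambda\sqrt{d\varphi(d)}\,\sz\fc/w$. (This is also true for $d\le2$.)
\item[(b)] The number of $y\in\fc$ with $\bar y=\pm y$ and $|y|_w^2\le2g$ is at most $\lambda^g\bigl(1+w/(\sqrt d\,\sz\fc)\bigr)^g$.
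\end{enumerate}
\end{Lemma}

\begin{proof}
Every lattice has a canonical filtration by primitive sublattices with semistable quotients \cite{Grayson}, and isometries preserve it. Multiplication by $\zeta$ is an isometry, and it preserves no proper nonzero $\Q$-subspace of $K$. Hence $\fc$ is semistable, with $\delta=|D|^{1/4g}\sz\fc/w$, and (F1) gives (a).

By considering Voronoi cells, (F1) also shows that the ball of radius $2\sqrt{2g}$ contains at most $(\lambda(1+1/\delta))^{2g}$ points of $\fc$. If $y,y'$ are as in (b), with the same sign, then $y+\zeta y'$ is such a point, and it determines $(y,y')$. Taking square roots and using (\ref{disc}) gives (b).
\end{proof}

\subsection{Proof of Thm. \ref{count}}

Let $\T=\{\xi\in K:\xi\bar\xi=1\}$. For $\xi\in\T$ with denominator $\fa$ we have $(\xi)=\bar\fa/\fa$ and $\fa+\bar\fa=\OO$. All conjugates of $\xi$ have modulus one, so its Weil height is
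$$t(\xi)=\sz{\fa(\xi)}.$$
By Kronecker's theorem the denominator determines $\xi$ up to a root of unity, which leaves at most $2d$ choices.

The idea is to classify $\xi\ne1$ by the numerator of $\xi-1$,
$$\fn(\xi)=(\xi-1)\,\fa(\xi).$$
This ideal is integral and prime to $\fa(\xi)$, and $\sz{\fn(\xi)}\le2t(\xi)$. It is ambiguous because $\bar\xi-1=-(\xi-1)/\xi$, and ambiguous ideals are scarce.

\begin{Lemma}\label{fibre}
Let $1\le t\le\exp(L^6)$. Among the $\xi\in\T\setminus\{1\}$ with $t(\xi)\le t$:
\begin{enumerate}
\item[(a)] at most $\bigl(\lambda\log_2(4t/\sz\fn)\,(1+t/\sqrt d)\bigr)^g$ have $\fn(\xi)=\fn$, for any given $\fn$ with $\sz\fn\le2t$;
\item[(b)] at most $\bigl(\lambda\,t\,(1+t/\sqrt d)/\sz\fm\bigr)^g$ have $\fm\mid\fn(\xi)$, for any given ambiguous integral $\fm$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The number $y=(\xi+1)/(\xi-1)$ determines $\xi$, satisfies $\bar y=-y$, and lies in $\fn^{-1}$. Put $k_\sigma=\lceil\log_2(2/|\sigma\xi-1|)\rceil\ge0$, so that $|\sigma y|\le2^{k_\sigma}$. As $\sz{\xi-1}=\sz\fn/t(\xi)$, the mean of the $k_\sigma$ is at most $k=\log_2(4t/\sz\fn)$, and $k\ge1$. Since $k_\sigma=k_{\bar\sigma}$, there are at most $\binom{g+\lfloor gk\rfloor}{g}\le(2ek)^g$ possible families $(k_\sigma)$. For each of them apply Lemma~\ref{lattice}(b) to $\fc=\fn^{-1}$ and $w_\sigma=2^{k_\sigma}$, noting that $w/\sz\fc\le4t$.

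(b) Sum (a) over $\fn=\fm\fr$ with $\fr$ ambiguous, using $\log_2s\le s$ and Lemma~\ref{primes}(c).
\end{proof}

The factor $\lambda^g$ makes this useless for bounded $t$. We remove it by the tensor power trick.

Take $n=d$ and write $X=t^{2g}$, so that $t\le\sqrt d$. By (F2) we may assume $t\ge5^{1/12}$. Let $j=\lfloor\log\sqrt d/\log t\rfloor$. Then
$$1\le j\le4\log d,\qquad d^{1/4}\le t^j\le d^{1/2}.$$
Let $W$ be the number of denominators of elements of $\T$ with height at most $t$. A product $\fc=\fa(\xi_1)\cdots\fa(\xi_j)$ of $j$ of them equals $\fa(\xi_1\cdots\xi_j)\,\fr$, with $\fr$ ambiguous and integral. By Lemma~\ref{fibre}(b) with $\fm=\OO$ and Lemma~\ref{primes}(c), the number of such products is at most
$$\sum_{\sz\fr\le t^j}\bigl(\lambda\,t^j/\sz\fr\bigr)^g\le\lambda^gt^{jg}.$$
Lemma~\ref{primes}(a) with $Y=(2j)^{1/\eta}$ shows that each product arises in at most $t^{2\eta jg}\exp((\log d)^{C/\eta})$ ways (we may assume $\eta<1$). Since $t^{jg}\ge d^{g/4}$, we obtain $W^j\le t^{jg(1+3\eta)}$ for large $d$. The number of $\xi$ is therefore at most
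$$2dW\le t^{g(1+4\eta)}=X^{1/2+2\eta}.$$
As $\eta$ is arbitrary, this proves Thm.~\ref{count}.

\subsection{Proof of Thm. \ref{threshold}}

Put $M=(\log n)^{C_1}$, where the constant $C_1$ is large compared with the exponents hidden in $\lambda$. The constant $C_0$ will be large compared with $C_1$.

We call a quantity attached to $d$ \emph{negligible} if it is at most $n^{-c}$, and moreover at most $e^{-cg}$ in the case $d=n$. As $n$ has $n^{o(1)}$ divisors, the sum over $d$ of negligible quantities tends to 0.

\subsubsection{Reduction to one field}

Write $\alpha=a(\zeta)$. In the next definition and lemma we also allow $d=1,2$.

\begin{Def}
A \emph{rival} of $\alpha$ is an element $\beta\in\OO$ such that
$$\beta\bar\beta=\alpha\bar\alpha,\qquad\beta\equiv\alpha\pmod m,\qquad\beta\ne\alpha .$$
When $m=2$ we exclude $\beta=-\alpha$. When $m=1$ we exclude the products of $\alpha$ or $\bar\alpha$ by roots of unity.
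\end{Def}

\begin{Lemma}\label{glue}
If $a(\zeta_d)$ has no rival for any $d\mid n$, then $a$ is retrievable.
\end{Lemma}

\begin{proof}
Let $b$ be a partner. The roots of unity of $\Q(\zeta_n)$ are the $\pm\zeta_n^j$, so after a trivial change $b(\zeta_n)=a(\zeta_n)$. If $n$ is even and $b(\zeta_{n/2})=-a(\zeta_{n/2})$, we multiply $b$ by $-x^{n/2}$, which corrects this sign and preserves $b(\zeta_n)$.

Suppose that still $b\ne a$, and let $d$ be the largest divisor with $b(\zeta_d)\ne a(\zeta_d)$. Then $b-a$ is a multiple of the product of the cyclotomic polynomials $\Phi_{d\ell^i}$, over all prime powers $\ell^i\mid m$, $i\ge1$. Modulo $\ell$, the polynomial $\Phi_{d\ell^i}$ is a positive power of $\Phi_d$, so $\ell$ divides $\Phi_{d\ell^i}(\zeta_d)$. Hence $b(\zeta_d)\equiv a(\zeta_d)\pmod m$, and $b(\zeta_d)$ is a rival.
\end{proof}

For $d\le2$ a rival can only be $-\alpha$, which requires $m\mid2\alpha$. Up to a translation $\alpha$ is then a sum of $n$ independent uniform variables. Its law is unimodal with atoms $O(n^{-1/2})$, so this event has probability $O(n^{-1/2})$. We return to $d\ge3$.

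If $\beta$ is a rival, then $\alpha\ne0$, and $\xi=\beta/\alpha$, $\xi'=\bar\beta/\alpha$ belong to $\T$. Their denominators are $(\alpha)/(\alpha,\beta)$ and $(\alpha)/(\alpha,\bar\beta)$. As $(\alpha,\beta)(\alpha,\bar\beta)\subset(\alpha)$, we find
\begin{equation}\label{split}
\fa(\xi)\,\fa(\xi')\mid\alpha,\qquad t(\xi)\,t(\xi')\le\sz\alpha .
\end{equation}
Moreover $\alpha$ lies in both $\Lambda_\xi$ and $\Lambda'_{\xi'}$, where
$$\Lambda_\xi=\{\gamma\in\OO:\xi\gamma-\gamma\in m\OO\},\qquad
\Lambda'_\xi=\{\gamma\in\OO:\overline{\xi\gamma}-\gamma\in m\OO\}.$$
These two groups lie between $m\fa(\xi)$ and $\fa(\xi)$. Let $\F$ be the indexed family of all $\Lambda_\xi$ and $\Lambda'_\xi$, $\xi\in\T$, with the following omitted: $\Lambda_1$; also $\Lambda_{-1}$ if $m=2$; and all those indexed by roots of unity if $m=1$. The \emph{height} and \emph{denominator} of a member are those of $\xi$. Thus if $\alpha$ has a rival, it lies in a member of $\F$ of height $t(\xi)$ and in one of height $t(\xi')$.

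For $\xi\ne1$ we have $\Lambda_\xi=m\fa(\xi)/\fm$, where $\fm=m\OO+\fn(\xi)$ is an ambiguous divisor of $m$. This gives the first of the formulas
\begin{equation}\label{index}
[\OO:\Lambda_\xi]=N\fa(\xi)\,(m/\sz\fm)^{2g},\qquad
[\OO:\Lambda'_\xi]\ge N\fa(\xi)\,m^g/\sqrt d .
\end{equation}
The second, valid for all $\xi\in\T$, is a case of the following lemma.

\begin{Lemma}\label{mirror}
Let $\xi\in\T$, $\fa=\fa(\xi)$, and let $\fm$ be an ambiguous integral ideal. The $\gamma\in\fa$ with $\overline{\xi\gamma}-\gamma\in\fm$ form a subgroup of index at least $\sz\fm^g/\sqrt d$ in $\fa$.
\end{Lemma}

\begin{proof}
The quotient is a finite $\OO^+$-module. Its order is at least the norm in $K^+$ of its annihilator $\fe$. The map $\psi(\gamma)=\overline{\xi\gamma}-\gamma$ satisfies
$$\psi(\zeta\gamma)-\bar\zeta\psi(\gamma)=(\bar\zeta-\zeta)\gamma,$$
so that $\fe(\zeta-\bar\zeta)\fa\subset\fm$. Adding the conjugate inclusion gives $\fe(\zeta-\bar\zeta)\OO\subset\fm$. Now take norms, using $N(\zeta-\bar\zeta)\le d$.
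\end{proof}

\begin{Lemma}\label{low}
The sum of $[\OO:\Lambda]^{-1}$ over the members of $\F$ with height at most $\exp(L^5)$ is negligible. When $m<M$ it is at most $e^{-cg}$.
\end{Lemma}

\begin{proof}
We use $O(L^5)$ dyadic ranges $t/2<t(\xi)\le t$, with $t\ge1$. In each of them Lemma~\ref{fibre}(b) gives
\begin{equation}\label{dyadic}
\sum_{\xi\ne1,\ \fm\mid\fn(\xi)}\frac1{N\fa(\xi)}\le\Bigl(\frac\lambda{\sz\fm}\Bigr)^g\Bigl(\frac1t+\frac1{\sqrt d}\Bigr)^g .
\end{equation}
By (\ref{index}) and Lemma~\ref{primes}(c), the whole sum is at most
$$(\lambda/m)^g\Bigl(\sqrt d+\sum_{\fm\mid m,\ \fm=\bar\fm}(\sz\fm/m)^g\Bigr)\le(\lambda/m)^g.$$
For $m\ge M$ this is at most $m^{-g/2}$, which is negligible.

Let $m<M$, so that $d>n/M$. If $\xi$ has infinite order we only use $[\OO:\Lambda]\ge N\fa(\xi)$, which is at least $5^{g/6}$ by (F2). The heights up to $\sqrt d$ contribute at most $e^{-cg}$, by Thm.~\ref{count} with $\eta=1/4$ and partial summation. The larger ones contribute at most $(\lambda/\sqrt d)^g$, by (\ref{dyadic}).

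There remain at most $2d$ roots of unity, which occur only if $m\ge2$. For them $[\OO:\Lambda'_\xi]\ge2^g/\sqrt d$. Also $[\OO:\Lambda_\xi]\ge(m/\sz{\xi-1})^{2g}\ge(4/3)^g$, because $\sz{\xi-1}\le\sqrt3$ unless $\xi=-1$, and in that case $m\ge3$.
\end{proof}

Next we compare these indices with probabilities.

\begin{Lemma}\label{equi}
\begin{enumerate}
\item[(a)] For $H\ge2$, each value of $\alpha$ has probability at most $(C/(H\sqrt m))^{2g}$.
\item[(b)] Let $\Lambda$ be a subgroup of $\OO$ containing a nonzero ideal $\fc$, and put $\delta=\lambda\sz\fc/H$. Then $[\OO:\Lambda]\,\PP(\alpha\in\Lambda)$ is at most $\exp(5n\delta^{2/3})$. It equals $1+O(n^{3/2}\delta)$ when $n^{3/2}\delta\le1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We have $\alpha=\sum_{j<d}s_j\zeta^j$, where the $s_j$ are independent sums of $m$ uniform variables. Their atoms are at most $C/(H\sqrt m)$. Once the $s_j$ with $j\ge2g$ are fixed, $\alpha$ determines the others.

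(b) We first bound the covering radius of the lattice $\{f\in\Z^n:f(\zeta)\in\fc\}$. By Parseval's formula, $\R^n$ is the orthogonal sum of the spaces $\Q(\zeta_e)\otimes\R$, $e\mid n$, each with squared norm $\frac1n\sum_\sigma|\sigma y|^2$. List the divisors with $d$ first and the others in increasing order, and filter the lattice by vanishing at the successive $\zeta_e$.

The first quotient is $\fc$. For $e\ne d$, the quotient at $e$ is the ideal generated by the product of the $\Phi_{e'}(\zeta_e)$ over the earlier $e'$. By \cite{Apostol}, the geometric mean of the moduli of the conjugates of $\Phi_{e'}(\zeta_e)$ is $\ell^{\varphi(e')/\varphi(e)}$ if $e/e'$ is a positive power of $\ell$, is $\ell$ if $e'/e$ is a positive power of $\ell$, and is 1 otherwise. For the product this mean is therefore at most
$$\ell_e\prod_{\ell\mid e}\ell^{1/(\ell-1)}\le\lambda\ell_e,$$
where $\ell_e=\ell$ if $d/e$ is a positive power of $\ell$, and $\ell_e=1$ otherwise.

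Squared covering radii are subadditive along a filtration. By Lemma~\ref{lattice}(a), the squared covering radius of our lattice is at most
$$\frac\lambda n\Bigl(d\varphi(d)\sz\fc^2+\sum_{e\mid n}e\varphi(e)\ell_e^2\Bigr)\le\lambda n\sz\fc^2 .$$
Here we used that $\sum e\varphi(e)\le n^2$, that $e\ell_e\le n$, and that $\ell_e>1$ for at most $\log_2n$ divisors.

So the larger lattice $\Gamma=\{f\in\Z^n:f(\zeta)\in\Lambda\}$, of determinant $[\OO:\Lambda]$, has covering radius at most $\rho=\delta H\sqrt n$. Let $Q=[-\frac12,H-\frac12]^n$. The Voronoi cells of the points of $\Gamma\cap Q$ lie within distance $\rho$ of $Q$, and cover a cube of side $H-2\rho$ if this is positive. This gives the second assertion. For any $s>0$, their total volume is at most
$$\int_{\R^n}\exp\bigl(\pi(\rho^2-\mathrm{dist}(y,Q)^2)/s^2\bigr)\,dy=e^{\pi\rho^2/s^2}(H+s)^n .$$
The choice $s=H\delta^{2/3}$ gives the first assertion.
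\end{proof}

\subsubsection{When $H\le n^{10}$}

\begin{Prop}\label{small}
If $(\log n)^{C_0}\le H\le n^{10}$, the probability that $\alpha$ has a rival is negligible.
\end{Prop}

\begin{proof}
Put $R=H\sqrt n\log n$. We may assume $\|\alpha\|\le R$. For $d=n$ this always holds, by Parseval's formula. In general each $\sigma\alpha$ has mean zero, and Hoeffding's inequality bounds the probability of failure by $\exp(-c\log^2n)$.

Let $1\le t_0\le\min(H,\sqrt d)$. We count the $\alpha$ having a rival $\beta$ with $t(\xi)\ge t_0$ and $t(\xi')\ge t_0$. We know that $\xi\ne1$; choose a sign so that $\xi''=\pm\xi'$ is not 1 either. Since $\xi\xi'\alpha=\bar\alpha$,
\begin{equation}\label{identity}
y:=\alpha(\xi-1)(\xi''-1)=(\alpha-\beta)\pm\overline{(\alpha-\beta)} .
\end{equation}
The triple $(y,\xi,\xi'')$ determines $\alpha$, and we count these triples.

The right side of (\ref{identity}) shows that $y\in m\OO$, $\bar y=\pm y$ and $\|y\|\le4R$. By Lemma~\ref{lattice}(b) there are at most $\lambda^g(1+H/\sqrt m)^g$ choices for $y$.

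The left side and (\ref{split}) show that $y\ne0$ and that $\fn(\xi)\fn(\xi'')$ divides $y$. So there are at most $\tau_3(y)$ choices for these two ideals. We have $Ny\le e^{CL}$, and Lemma~\ref{primes}(a) with $Y=L^{1/3}$ gives
$$\tau_3(y)\le n^{Cg/\log L}\le(Cm^{1/4})^g .$$
For the last step, note that $\log L\ge\frac13\log n$ if $m\le\sqrt n$, and that $L\to\infty$ in any case.

Round $t(\xi)$ and $t(\xi'')$ up to powers of two $t_1,t_2$. There are $O(\log^2n)$ possibilities, and $t_1t_2\le4R$ by (\ref{split}). As $t_1,t_2\ge t_0$,
$$\Bigl(1+\frac{t_1}{\sqrt d}\Bigr)\Bigl(1+\frac{t_2}{\sqrt d}\Bigr)\le1+\frac{12R}{t_0\sqrt d}.$$
By Lemma~\ref{fibre}(a), once the two ideals are given there are at most $\lambda^g(1+H\sqrt m/t_0)^g$ choices for $(\xi,\xi'')$.

By Lemma~\ref{equi}(a), the total probability of these $\alpha$ is at most
$$\Bigl(\lambda m^{1/4}\cdot\frac{1+H/\sqrt m}{H\sqrt m}\cdot\frac{1+H\sqrt m/t_0}{H\sqrt m}\Bigr)^g\le\Bigl(\frac\lambda{m^{1/4}\,t_0}\Bigr)^g .$$
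If $m\ge M$ we take $t_0=1$. This covers all rivals, and the bound is at most $m^{-g/8}$, which is negligible.

If $m<M$ we take $t_0=M$, and the bound is at most $2^{-g}$. In the remaining case $\alpha$ lies in a member of $\F$ of height less than $M$. That member contains an ideal $\fc$ with $\sz\fc\le M^2$. As $n\le\lambda Mg$ and $C_0$ is large, the factor $\exp(5n\delta^{2/3})$ of Lemma~\ref{equi}(b) is $e^{o(g)}$. Lemma~\ref{low} ends the proof.
\end{proof}

\subsubsection{When $H\ge n^{10}$}

Let $\fm$ be an ambiguous integral ideal. Define $G_\fm$ as the group of fractional ideals prime to $\fm$, modulo those $\fb$ for which
$$\bar\fb/\fb=(\xi)\quad\text{with }\xi\in\T,\ \xi\equiv1\pmod\fm .$$
It is a quotient of the ray class group modulo $\fm$, and ambiguous ideals are trivial in it.

\begin{Lemma}\label{classgroup}
If $\sz\fm\le n$, then $L^{-C}\le|G_\fm|/(h_d^-\sz\fm^g)\le L^C$.
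\end{Lemma}

\begin{proof}
Let $G'$ be the subgroup formed by the classes of principal ideals. By Hilbert's Theorem 90, an ideal which is trivial in $G_\fm$ is the product of a principal ideal and an ambiguous one. Hence $G_\fm/G'$ is the class group of $K$ modulo that of $K^+$. It has order $h_d^-$ by (F5).

The group $G'$ is a quotient of $(\OO/\fm)^*$, whose order lies between $L^{-C}\sz\fm^{2g}$ and $\sz\fm^{2g}$ by Lemma~\ref{primes}(c). The kernel contains $(\OO^+/(\fm\cap\OO^+))^*$, of order at least $L^{-C}\sz\fm^g$. Conversely, for $\gamma$ in the kernel, $\bar\gamma/\gamma$ is congruent to a root of unity. By Lemma~\ref{mirror} with $\xi=1$, at most $\sqrt d\,\sz\fm^g$ residues are fixed by conjugation. So the kernel has at most $2d^{3/2}\sz\fm^g$ elements.
\end{proof}

Put $\kappa=\min(\log\log H,3L)$. Let $\mathcal P$ be the set of prime ideals above the $\ell\equiv1\pmod d$ such that
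$$L^2<\log\ell\le L^{-3}e^\kappa .$$
It may be empty. Its members do not divide $n$, and differ from their conjugates. By Lemma~\ref{primes}(b),
\begin{equation}\label{mean}
S:=\sum_{\fp\in\mathcal P}\frac1{N\fp}=\kappa+O(\log L)\le4L .
\end{equation}
Let $\omega(\fc)$ be the number of $\fp\in\mathcal P$ dividing $\fc$, and write $\omega=\omega(\alpha)$. We need a form of the Kubilius model.

\begin{Lemma}\label{kubilius}
Let $\Lambda$ be a member of $\F$ with height at most $\sqrt{nH}$ and denominator $\fa$, or let $\Lambda=\fa=\OO$. Then $\PP(\alpha\in\Lambda)\le2/[\OO:\Lambda]$. Conditionally on $\alpha\in\Lambda$, the joint law of the events $\fp\mid\alpha$, for $\fp\in\mathcal P$ not dividing $\fa$, is within $e^{-L^2}$ in total variation of that of independent events with probabilities $1/N\fp$.
\end{Lemma}

\begin{proof}
Let $A$ be the random set of those primes which divide $\alpha$, and let $J=\lceil L^2\rceil$. Take a set $I$ of at most $J$ of the primes considered, with product $\fd$. The group $\Lambda\cap\fd$ has index $[\OO:\Lambda]N\fd$. It contains $m\fa\fd$, and
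$$\sz{m\fa\fd}\le n^{3/2}H^{1/2}H^{J/L^3}\le H^{3/4}.$$
So Lemma~\ref{equi}(b) applies with relative error $O(H^{-1/20})$. The case $I=\emptyset$ gives the first assertion, and in general
$$\PP(I\subset A\mid\alpha\in\Lambda)=(1+O(H^{-1/20}))/N\fd .$$
For $|I_0|<J$, expand the indicator of $A=I_0$ by inclusion and exclusion, keeping the sets $I\supset I_0$ with $|I|<J$. By Bonferroni's inequalities the error is at most the number of $I$ with $I_0\subset I\subset A$ and $|I|=J$. Do the same in the independent model, sum over $I_0$, and add the probabilities that $|A|\ge J$. The total variation distance is then at most
$$Ce^{2S}H^{-1/20}+C(2S)^J/J! .$$
This is at most $e^{-L^2}$, since $S\le4L$, and since $\log H>L^5$ unless $\mathcal P$ is empty.
\end{proof}

The next two propositions show that everything depends on the comparison of $\omega$ with $\Theta_d$.

\begin{Prop}\label{below}
Let $H\ge n^{10}$ and $\log\log H\le3L$. For every real $k$, the probability that $\alpha$ has a rival and $\omega\le k$ is at most $L^C2^{k-\Theta_d}$ plus a negligible quantity.
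\end{Prop}

\begin{proof}
We have $\sz\alpha\le nH$. By (\ref{split}), if $\alpha$ has a rival it lies in a member $\Lambda$ of $\F$ with height at most $\sqrt{nH}$. Let $\fa$ be its denominator.

The members with height at most $\exp(L^5)$ have a negligible total probability, by Lemmas~\ref{low} and \ref{kubilius}. Consider those of larger height for which all prime factors of $\fa$ have norm at most $e^{L^2}$. By Rankin's trick and Lemma~\ref{primes}(b), their total probability is at most
$$8d\,e^{-L^3}\prod_{N\fp\le e^{L^2}}\bigl(1-(N\fp)^{-1+1/L^2}\bigr)^{-1}\le L^Ce^{-L^3},$$
which is negligible too.

For the remaining members we bound the indicator of $\omega\le k$ by $2^{k-\omega}$. The ideal $\fa$ divides $\alpha$ and has at most $e^{4L}$ prime factors, so these account for only $o(1)$ of the sum $S$. Lemma~\ref{kubilius} therefore gives
\begin{equation}\label{weighted}
\PP(\alpha\in\Lambda,\ \omega\le k)\le C\,2^k\,e^{-S/2}\,\frac{2^{-\omega(\fa)}}{[\OO:\Lambda]} .
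\end{equation}
For an ambiguous $\fm\mid m$, let $\Sigma(\fm)$ be the sum of $2^{-\omega(\fa(\xi))}/N\fa(\xi)$ over the remaining $\xi$ such that $\fm\mid\fn(\xi)$. For these, $\fa(\xi)$ is prime to $\fm$ and trivial in $G_\fm$. Write $\fa(\xi)=\fp\fb$ with $N\fp>e^{L^2}$. All norms involved are at most $X=H^{2g}$, and $\log\log X=S+O(\log L)$.

Given $\fb$, the class of $\fp$ in $G_\fm$ is prescribed. The condition in (F4) holds from $e^{CL}$ onwards, so the sum of $1/N\fp$ over the possible $\fp$ is at most $CL/|G_\fm|$. Next, the primes outside $\mathcal P$ with norm at most $X$ have $\sum1/N\fp=O(\log L)$. An Euler product thus gives $\sum_\fb2^{-\omega(\fb)}/N\fb\le L^Ce^{S/2}$. With Lemma~\ref{classgroup},
$$\Sigma(\fm)\le\frac{L^Ce^{S/2}}{h_d^-\sz\fm^g}.$$
By (\ref{index}), the sum of (\ref{weighted}) over the remaining members is at most
$$C\,2^ke^{-S/2}\Bigl(\sum_\fm(\sz\fm/m)^{2g}\,\Sigma(\fm)+\sqrt d\,m^{-g}\,\Sigma(\OO)\Bigr)\le\frac{L^C2^k}{h_d^-m^g},$$
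where we used Lemma~\ref{primes}(c) once more.
\end{proof}

\begin{Prop}\label{above}
Let $d=q$ and $H\ge n^{10}$. For every real $k$, the probability that $a$ is retrievable and $\omega\ge k$ is at most $L^C2^{\Theta_q-k}+o(1)$.
\end{Prop}

\begin{proof}
Take $\fm=m(\zeta-\bar\zeta)\OO$. By Lemma~\ref{classgroup}, $|G_\fm|\le L^C2^{\Theta_q}$. The integer vector
$$(x-x^{-1})(1+x^q+x^{2q}+\dots+x^{(m-1)q})$$
takes the value $m(\zeta-\bar\zeta)$ at $\zeta$. It vanishes at all $n^{th}$ roots of unity of order other than $q$. Consequently, if $\beta\in\alpha+\fm$ and $\beta\bar\beta=\alpha\bar\alpha$, then $\beta=b(\zeta)$ for some partner $b$. For a trivial partner the ideal $(\beta)$ is $(\alpha)$ or $(\bar\alpha)$. So it suffices to produce three different ideals $(\beta)$.

Let $A$ be the set of $\fp\in\mathcal P$ dividing $\alpha$. The event that we shall use depends only on $A$, so by Lemma~\ref{kubilius} we may compute in the independent model. With probability at least $1-Se^{-L^2}$, the set $A$ contains no pair $\{\fp,\bar\fp\}$. Condition on this event and on $A\cup\bar A$. Then $A$ is uniform among the $2^\omega$ ways of choosing one prime in each pair.

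Fix one such choice $A_0$, and let $f(A)\in G_\fm$ be the class of $\prod_{\fp\in A\cap A_0}\fp$. At most $2|G_\fm|$ choices lie in a fibre of $f$ with fewer than three elements. If $\omega\ge k$, the fibre of $A$ thus has at least three elements, except with probability $2^{1-k}|G_\fm|$.

Suppose this is so. Then $\alpha\ne0$, since $A$ is nonempty and contains no conjugate pair. For $A'$ in the fibre put $\fa=\prod_{\fp\in A\setminus A'}\fp$. The classes of $\fp$ and $\bar\fp$ are inverse to each other, so the class of $\fa$ is $f(A)/f(A')=1$. Hence $\bar\fa/\fa=(\xi)$ with $\xi\in\T$ and $\xi\equiv1\pmod\fm$. As $\fa\mid\alpha$, the number $\beta=\xi\alpha$ lies in $\alpha+\fm$. Different $A'$ give different ideals $(\beta)$.
\end{proof}

\begin{remark}\label{fixedn}
The same argument works for fixed $n\ge3$ and $H\to\infty$, and can be made to keep the partner in $\{0,\dots,H-1\}^n$. Take for $\mathcal P$ all primes above a fixed finite set of $\ell\equiv1\pmod q$, $\ell\nmid n$, with $S$ large and $\sum(N\fp)^{-2}$ small. The events $\fp\mid\alpha$ become independent in the limit. In each fibre of $f$ choose a base point $A_1$, and for each $A$ a generator $\xi_A\in\T$ of $\prod_A\fp/\prod_{A_1}\fp$ with $\xi_A\equiv1\pmod\fm$. Cut the circle into arcs of length at most $\eta$, and split the fibres according to the arcs containing the $\sigma\xi_A$. Within one part, $\xi=\xi_{A'}/\xi_A$ has all its conjugates within $\eta$ of 1, so it moves each entry of $a$ by at most $\eta nH$. The partner leaves the box with probability $O(\eta n^2)$ in the limit. Now choose $\eta$ small, then $S$ large.
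\end{remark}

\subsubsection{End of the proof}

By (F5), uniformly for $d\mid n$, $d\ge3$,
\begin{equation}\label{theta}
\Theta_d=(1+o(1))\,g\log_2(n/\sqrt d),\qquad\text{whence}\quad L/2\le\Theta_d\le3L/2 .
\end{equation}
In particular $\Theta_q\sim\Theta(n)$. We also have $\Theta_d\ge(1-o(1))\Theta(n)$. If $\varphi(d)\ge2\varphi(q)$, this follows from $\sqrt n\le n/\sqrt d$. Otherwise $d\le Cq\log\log n$, so that $\log(n/\sqrt d)\sim\log(n/\sqrt q)$; and $\varphi(d)\ge\varphi(q)$, because $d$ is a multiple of 4 or of an odd prime.

Assume the hypotheses of the first case of Thm.~\ref{threshold}. We claim that for each $d\ge3$ the probability of a rival is negligible. For $H\le n^{10}$ this is Prop.~\ref{small}. For larger $H$, (\ref{mean}) gives $S\le(1-3\varepsilon/4)\Theta_d$. Take $k=(1-\varepsilon/2)\Theta_d$. Lemma~\ref{kubilius} and Chernoff's inequality give $\PP(\omega>k)\le e^{-cL}$. Since also $L^C2^{k-\Theta_d}\le e^{-cL}$, Prop.~\ref{below} proves the claim. We sum over $d$, add the cases $d\le2$, and conclude by Lemma~\ref{glue}.

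In the second case we have $H\ge n^{10}$. Take $d=q$ and $k=(1+\varepsilon/2)\Theta_q$. As $3L\ge2\Theta(n)$, (\ref{mean}) gives $S\ge(1+3\varepsilon/4)\Theta_q$. By Lemma~\ref{kubilius} and Chebyshev's inequality, $\omega\ge k$ with probability tending to 1. Prop.~\ref{above} then ends the proof of Thm.~\ref{threshold}.

\subsection{Proof of Thm. \ref{fine}}

Let $n$ be a prime power, and let $d\ge3$ be a divisor other than $q$. Either $\varphi(d)\ge3\varphi(q)$, or $q=4$ and $d=8$. In both cases (\ref{theta}) gives $\Theta_d\ge(3/2-o(1))\Theta_q$. As $\log\log H\sim\Theta_q$, the argument just given shows that the probability of a rival for some $d\ne q$ tends to 0.

Now take $d=q$. Apply Lemma~\ref{glue} and Prop.~\ref{below} with $k=\Theta_q-L^{1/4}$, and Prop.~\ref{above} with $k=\Theta_q+L^{1/4}$. We obtain
$$\PP(\omega\le\Theta_q-L^{1/4})-o(1)\le\PP(a\text{ is retrievable})\le\PP(\omega<\Theta_q+L^{1/4})+o(1).$$
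By Lemma~\ref{kubilius} and the central limit theorem, $(\omega-S)/\sqrt S$ tends in law to a standard Gaussian. By (\ref{mean}), $S=\Theta_q+(z+o(1))\sqrt{\Theta_q}$, and by (\ref{theta}), $L^{1/4}=o(\sqrt{\Theta_q})$. Both bounds therefore tend to the probability that a standard Gaussian is less than $-z$. This proves the first part.

For the second part, the probability that $a(\zeta_p)$ has a rival was shown above to be negligible. As $d=n$, it is at most $e^{-cp}$. Outside this event, any partner $b$ has $b(1)=\pm a(1)$, and $b(\zeta_p)$ is the product of $a(\zeta_p)$ or $a^*(\zeta_p)$ by a root of unity $\xi$. The rational spectral unit with eigenvalue $\pm1$ at 1 and $\xi$ at $\zeta_p$ has finite order, and it carries $a$ or $a^*$ to $b$. This ends the proof.

\end{document}
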